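\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\qedtheorem}{\hfill\ensuremath{\Diamond}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hor}{\llbracket 0,T-1\rrbracket}

\title{On the Optimal Prior in Mutual Information Optimal Control\\ of Linear Systems: A Proof by Direct Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In mutual information optimal control, a feedback policy is optimized together with a state-independent reference distribution, called the prior. For linear systems with quadratic costs and Gaussian priors, Enami and Kashima showed that every optimal prior covariance satisfies an eigenvalue thresholding formula, which determines how stochastic the optimal policy is. Their proof differentiates the cost through a Riccati recursion and then solves a matrix complementarity condition. We prove the same theorem by comparing the given solution with one explicit competitor. The proof takes no derivatives and does not distinguish singular from nonsingular priors. It also bounds the error in the formula at an arbitrary prior by the suboptimality of that prior. We then deduce their conditions on the temperature for stochastic and for deterministic optimal policies, in slightly stronger forms.
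\end{abstract}

\section{Introduction}\label{sec:intro}

Mutual information regularization charges a controller for the dependence of its input on the state. It is implemented by penalizing the Kullback--Leibler (KL) divergence of the policy from a prior and optimizing the prior as well \cite{leibfried,ek-first}. The weight of the penalty is called the \textit{temperature}. Since the prior can collapse onto a subspace, the optimal policy may be random in some input directions and inactive in the others.

Enami and Kashima \cite{ek} described this effect for finite-horizon linear-quadratic problems. Their main structural result \cite[Theorem 1]{ek} expresses an optimal prior covariance through the positive semidefinite part of a symmetric matrix. Their two conditions on the temperature \cite[Theorems 2 and 3]{ek} correspond to the extreme cases of this formula. To prove it, they eliminate the policy and differentiate the resulting function of the prior. A change of the prior at time $k$ changes the optimal policy at earlier times, so the derivative must be propagated through the earlier Riccati steps \cite[Appendix G]{ek}. The formula is then extracted from a variational inequality on the positive semidefinite cone, by complementarity and simultaneous diagonalization \cite[Appendix H]{ek}.

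Related optimality conditions are known in other settings. Fox and Tishby \cite{fox} obtained a water-filling formula for stationary memoryless linear controllers from a Lagrangian and a semidefinite program. Shafieepoorfard, Raginsky, and Meyn \cite{srm} used duality to reduce an average-cost problem to a one-stage rate-distortion problem. Tanaka, Sandberg, and Skoglund \cite{tss} derived forward-backward conditions for finite state and action spaces, treating the prior as a free variable in the manner of Blahut \cite{blahut}.

The proof in this paper rests on the observation that the earlier policies need not be reoptimized. We change the prior at time $k$ and keep the policy before time $k$ as it is. The past costs, the distribution of the current state, and the next value function all stay fixed. The remaining part of the cost has the form $\log|Z|+\Tr[Z^{-1}\Xi]$ with $Z\succeq I$, and a one-line identity gives its minimizer. This replaces both Appendices G and H of \cite{ek}. We also derive the optimal policy for a fixed prior, so no result of \cite{ek} is assumed.

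The individual tools are classical. Modifying one stage against a fixed value function is the idea of policy improvement \cite{howard}. For a fixed prior we use the Gibbs variational identity, as does \cite[Appendix A]{ek}. Reading its minimizer as a Bayesian posterior, as in control as inference \cite{levine}, avoids the characteristic functions and rank cases used there. The one-stage problem is Gaussian reverse water-filling \cite[Chapter 10]{cover} written as a maximum likelihood problem; see \cite{yang} for this correspondence and \cite{aao} for eigenvalue truncation in such likelihoods. Our contribution is the direct reduction of the theorem of \cite{ek} to this one-stage problem, together with the resulting error bound.

\paragraph*{Organization}
Section \ref{sec:problem} states the control problem, and Section \ref{sec:policy} solves it for a fixed prior. Section \ref{sec:properties} treats existence, the characterization, and the dependence on the temperature. Section \ref{sec:conclusion} gives closing comments. The proof of the main result, Theorem \ref{thm:main}, consists of Appendices \ref{app:policy} and \ref{app:main}.

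\paragraph*{Notation}
We write $\llbracket k,l\rrbracket:=\{k,\ldots,l\}$ and $\|x\|_A^2:=x^\top Ax$. The symbols $|A|$ and $\Tr[A]$ stand for the determinant and the trace, and $\succeq,\succ$ refer to the semidefinite order. Extreme eigenvalues and singular values are $\lambda_{\min},\lambda_{\max}$ and $\sigma_{\min},\sigma_{\max}$. For symmetric $A$, the matrix $A_+$ is obtained by replacing the negative eigenvalues of $A$ with zero. A Gaussian distribution $\N(\mu,\Sigma)$ may have a singular covariance. The KL divergence $\KL[p\|q]$ equals $\int\log\frac{dp}{dq}\,dp$ if $p\ll q$ and $+\infty$ otherwise. It is nonnegative and vanishes only for $p=q$.

\section{Problem Formulation}\label{sec:problem}

The setting is that of \cite[Problem 1]{ek}.

\begin{prob}\label{prob:main}
Minimize
\begin{equation}\label{eq:J}
J(\pi,\rho):=\E\left[\sum_{k=0}^{T-1}\left\{\frac12\|x_k\|_{Q_k}^2+\frac12\|u_k\|_{R_k}^2+\varepsilon\KL[\pi_k(\cdot|x_k)\|\rho_k]\right\}+\frac12\|x_T\|_F^2\right]
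\end{equation}
over policies $\pi=\{\pi_k\}_{k=0}^{T-1}$ and priors $\rho=\{\rho_k\}_{k=0}^{T-1}$, subject to
\[
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad u_k\sim\pi_k(\cdot|x_k),\qquad x_0\sim\N(0,\Sigma_{x_{\mathrm{ini}}}).
\]
Each $\pi_k$ is an arbitrary Markov kernel from $\mathbb{R}^n$ to $\mathbb{R}^m$, and $\rho_k=\N(0,\Sigma_{\rho_k})$ with $\Sigma_{\rho_k}\succeq0$. The noise $w_k\sim\N(0,\Sigma_{w_k})$ is independent of $(x_0,u_0,\ldots,x_k,u_k)$. The data satisfy $\varepsilon>0$, $Q_k,F\succeq0$, and $R_k,\Sigma_{w_k},\Sigma_{x_{\mathrm{ini}}}\succ0$.
\qedtheorem
\end{prob}

Let $J_k(\pi,\rho)\in[0,\infty]$ be the expectation \eqref{eq:J} with the stages before $k$ omitted from the sum. We also put $\Sigma_{w_{-1}}:=\Sigma_{x_{\mathrm{ini}}}$.

\section{Optimal Policy for Fixed Prior}\label{sec:policy}

For $\Pi\succeq0$, let $\Phi_k(\Pi)$ be the usual Riccati update, that is, the symmetric matrix with
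\[
\|x\|_{\Phi_k(\Pi)}^2=\min_u\left\{\|x\|_{Q_k}^2+\|u\|_{R_k}^2+\|A_kx+B_ku\|_\Pi^2\right\}.
\]
By this definition, $\Phi_k(\Pi)$ is positive semidefinite and nondecreasing in $\Pi$. Given a prior $\rho$, start from $\Pi_T:=F$ and define backward in time
\begin{gather}
H_k:=R_k+B_k^\top\Pi_{k+1}B_k,\qquad \Gamma_k:=\varepsilon H_k^{-1},\qquad E_k:=H_k^{-1}B_k^\top\Pi_{k+1}A_k,\label{eq:HGE}\\
L_k:=(\Gamma_k+\Sigma_{\rho_k})^{-1},\qquad \Pi_k:=\Phi_k(\Pi_{k+1})+\varepsilon E_k^\top L_kE_k.\label{eq:riccati}
\end{gather}
Inductively, $H_k,\Gamma_k,L_k\succ0$ and $\Pi_k\succeq0$. Completing the square in $u$ gives
\begin{equation}\label{eq:square}
\|x\|_{Q_k}^2+\|u\|_{R_k}^2+\|A_kx+B_ku\|_{\Pi_{k+1}}^2=\|x\|_{\Phi_k(\Pi_{k+1})}^2+\varepsilon\|u+E_kx\|_{\Gamma_k^{-1}}^2.
\end{equation}
The next proposition identifies the optimal policy and its value function. Appendix \ref{app:policy} contains the proof.

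\begin{prop}\label{prop:policy}
For a prior $\rho$, define
\begin{align}
\pi_k^\rho(\cdot|x)&:=\N(-\Sigma_{\rho_k}L_kE_kx,\ \Sigma_{\rho_k}L_k\Gamma_k),\label{eq:policy}\\
V_k^\rho(x)&:=\frac12\|x\|_{\Pi_k}^2+\frac12\sum_{l=k}^{T-1}\left\{\Tr[\Pi_{l+1}\Sigma_{w_l}]+\varepsilon\log\frac{|\Gamma_l+\Sigma_{\rho_l}|}{|\Gamma_l|}\right\}.\label{eq:V}
\end{align}
For every policy $\pi$ and every $k\in\llbracket0,T\rrbracket$, with expectations taken under $\pi$,
\begin{equation}\label{eq:verification}
J_k(\pi,\rho)=\E[V_k^\rho(x_k)]+\varepsilon\sum_{l=k}^{T-1}\E\big[\KL[\pi_l(\cdot|x_l)\|\pi_l^\rho(\cdot|x_l)]\big].
\end{equation}
In particular, $\pi^\rho$ minimizes $J(\cdot,\rho)$, uniquely up to null sets of states.
\qedtheorem
\end{prop}

\begin{rem}
The matrices $\Pi_k,\Gamma_k,E_k$ and the policy $\pi^\rho$ are those of \cite{ek}. Indeed, dropping time indices, the Woodbury identity and $L^{-1}=\Gamma+\Sigma_\rho$ give
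\[
\Sigma_\rho^{1/2}(I+\Sigma_\rho^{1/2}\Gamma^{-1}\Sigma_\rho^{1/2})^{-1}\Sigma_\rho^{1/2}=\Sigma_\rho-\Sigma_\rho L\Sigma_\rho=\Sigma_\rho L\Gamma=\Gamma-\Gamma L\Gamma.
\]
Substituting this and $B_k^\top\Pi_{k+1}A_k=\varepsilon\Gamma_k^{-1}E_k$ into \cite[(6), (10), (11)]{ek} yields \eqref{eq:riccati} and \eqref{eq:policy}.
\qedtheorem
\end{rem}

\section{Properties of Optimal Solutions}\label{sec:properties}

By Proposition \ref{prop:policy}, a prior is part of an optimal pair for Problem \ref{prob:main} exactly when it minimizes
\begin{equation}\label{eq:reduced}
\check J(\rho):=\min_\pi J(\pi,\rho)=\frac12\sum_{k=0}^{T}\Tr[\Pi_k\Sigma_{w_{k-1}}]+\frac\varepsilon2\sum_{k=0}^{T-1}\log\frac{|\Gamma_k+\Sigma_{\rho_k}|}{|\Gamma_k|}.
\end{equation}
This is the objective of \cite[Problem 2]{ek}, and we call its minimizers \textit{optimal priors}. Under $\pi^\rho$, the state $x_k$ is Gaussian with zero mean. We denote its covariance by $\Sigma_{x_k}$. Independence of the noise gives $\Sigma_{x_k}\succeq\Sigma_{w_{k-1}}$.

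\subsection{Existence}

The following fact \cite[Proposition 3]{ek} is needed only for Theorem \ref{thm:deterministic}. Appendix \ref{app:existence} gives a condensed form of the compactness argument of \cite{ek}.

\begin{prop}\label{prop:existence}
An optimal prior exists.
\qedtheorem
\end{prop}

\subsection{Characterization}

We now state the main result, which is proved in Appendix \ref{app:main}. Its last assertion is \cite[Theorem 1]{ek}.

\begin{thm}\label{thm:main}
Let $\rho$ be any prior and $k\in\hor$. With all quantities evaluated at $\rho$, put
\[
\Xi_k:=\Gamma_k^{-1/2}E_k\Sigma_{x_k}E_k^\top\Gamma_k^{-1/2},\qquad \tilde\Sigma_k:=\Gamma_k^{1/2}(\Xi_k-I)_+\Gamma_k^{1/2}.
\]
Then
\begin{equation}\label{eq:gap}
\varepsilon\,\KL\big[\N(0,\Gamma_k+\tilde\Sigma_k)\,\big\|\,\N(0,\Gamma_k+\Sigma_{\rho_k})\big]\le\check J(\rho)-\inf\check J.
\end{equation}
In particular, every optimal prior satisfies
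\begin{equation}\label{eq:main}
\Sigma_{\rho_k}=\Gamma_k^{1/2}(\Xi_k-I)_+\Gamma_k^{1/2}
\end{equation}
for all $k\in\hor$.
\qedtheorem
\end{thm}

The policy covariance $\Sigma_{\rho_k}L_k\Gamma_k$ has the same image as $\Sigma_{\rho_k}$. At an optimal prior, its rank is therefore the number of eigenvalues of $\Xi_k$ that exceed one. Inequality \eqref{eq:gap} adds that a nearly optimal prior nearly satisfies \eqref{eq:main}.

\subsection{Relation with the Temperature Parameter}

To turn \eqref{eq:main} into conditions on the problem data, we use the comparison matrices of \cite[Lemma 2]{ek}. Starting from $\check\Pi_T=\hat\Pi_T=F$, let
\begin{align*}
\check\Pi_k&:=\Phi_k(\check\Pi_{k+1}),&\check H_k&:=R_k+B_k^\top\check\Pi_{k+1}B_k,\\
\hat\Pi_k&:=Q_k+A_k^\top\hat\Pi_{k+1}A_k,&\hat H_k&:=R_k+B_k^\top\hat\Pi_{k+1}B_k.
\end{align*}

\begin{lem}\label{lem:bounds}
Every prior satisfies $\check\Pi_k\preceq\Pi_k\preceq\hat\Pi_k$, and hence $\check H_k\preceq H_k\preceq\hat H_k$, for all $k$.
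\qedtheorem
\end{lem}

\begin{proof}
Use $0\preceq L_k\preceq\Gamma_k^{-1}$ in \eqref{eq:riccati} and take $u=0$ in \eqref{eq:square}. This gives $\Phi_k(\Pi_{k+1})\preceq\Pi_k\preceq Q_k+A_k^\top\Pi_{k+1}A_k$. Both bounds are nondecreasing in $\Pi_{k+1}$, so backward induction applies.
\end{proof}

\subsubsection{Stochastic Optimal Policies}

At low temperature, \eqref{eq:main} keeps the optimal covariance away from singularity.

\begin{thm}\label{thm:stochastic}
Fix $k\in\hor$ with $A_k$ invertible and $B_k^\top\check\Pi_{k+1}B_k\succ0$, and set
\[
\underline e_k:=\frac{\sigma_{\min}(A_k)\lambda_{\min}(B_k^\top\check\Pi_{k+1}B_k)}{\sigma_{\max}(B_k)\lambda_{\max}(\hat H_k)},\qquad
\check M_k:=\lambda_{\min}(\Sigma_{w_{k-1}})\,\underline e_k^2I-\varepsilon\check H_k^{-1}.
\]
Every optimal prior satisfies $\Sigma_{\rho_k}\succeq\check M_k$. In particular, $\check M_k\succ0$ implies $\Sigma_{\rho_k}\succ0$.
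\qedtheorem
\end{thm}

The proof is in Appendix \ref{app:stochastic}. Imposing the hypotheses at all times gives \cite[Theorem 2]{ek}. The form above applies to each time separately and supplies an explicit lower bound.

\subsubsection{Deterministic Optimal Policies}

At high temperature, no eigenvalue of $\Xi_k$ passes the threshold.

\begin{thm}\label{thm:deterministic}
Let $\Sigma_{x_k}^{\mathrm{zero}}$ be the state covariance when all inputs are zero, and set
\[
\bar e_k:=\frac{\sigma_{\max}(A_k)\sigma_{\max}(B_k)\lambda_{\max}(\hat\Pi_{k+1})}{\lambda_{\min}(\check H_k)},\qquad
\hat M_k:=\lambda_{\max}(\Sigma_{x_k}^{\mathrm{zero}})\,\bar e_k^2I-\varepsilon\hat H_k^{-1}.
\]
If $\hat M_k\preceq0$ for all $k\in\hor$, then $\Sigma_{\rho_0}=\cdots=\Sigma_{\rho_{T-1}}=0$ is the unique optimal prior.
\qedtheorem
\end{thm}

The proof is in Appendix \ref{app:deterministic}. This is \cite[Theorem 3]{ek} with the assumption $\hat M_k\prec0$ relaxed to $\hat M_k\preceq0$. By \eqref{eq:policy}, the optimal input is then identically zero.

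\section{Conclusion}\label{sec:conclusion}

We proved the characterization of optimal priors by changing the prior at one time and leaving the earlier policy in place. The reduced objective depends on that prior through all earlier Riccati steps, but the cost of this competitor depends on it through a single Gaussian likelihood. The comparison also gave an error bound for nonoptimal priors, and both temperature conditions followed from the characterization. The results of \cite[Section 5]{ek} on alternating optimization concern fixed points that need not be optimal, and we have not revisited them.

\appendix
\section*{Appendix}

\section{Proof of Proposition \ref{prop:policy}}\label{app:policy}

We first identify $\pi_k^\rho$ as a posterior. Let $u\sim\rho_k$ and $v\sim\N(0,\Gamma_k)$ be independent, and put $y:=u+v$. The Gaussian vector $u-\Sigma_{\rho_k}L_ky$ is uncorrelated with $y$ and has covariance $\Sigma_{\rho_k}-\Sigma_{\rho_k}L_k\Sigma_{\rho_k}=\Sigma_{\rho_k}L_k\Gamma_k$. Hence the law of $u$ given $y$ is $\N(\Sigma_{\rho_k}L_ky,\Sigma_{\rho_k}L_k\Gamma_k)$.

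By Bayes' rule, the density of this law with respect to $\rho_k$ is the $\N(0,\Gamma_k)$ density at $y-u$ divided by the $\N(0,\Gamma_k+\Sigma_{\rho_k})$ density at $y$. Both Gaussians are nondegenerate, whatever the rank of $\Sigma_{\rho_k}$. The two descriptions of the posterior are weakly continuous in $y$, so they agree for every $y$. At $y=-E_kx$ we obtain
\begin{equation}\label{eq:bayes}
2\log\frac{d\pi_k^\rho(\cdot|x)}{d\rho_k}(u)=\|E_kx\|_{L_k}^2+\log\frac{|\Gamma_k+\Sigma_{\rho_k}|}{|\Gamma_k|}-\|u+E_kx\|_{\Gamma_k^{-1}}^2.
\end{equation}
In particular, $\pi_k^\rho(\cdot|x)$ and $\rho_k$ have the same null sets. Using first \eqref{eq:square}, and then \eqref{eq:bayes} with \eqref{eq:riccati} and \eqref{eq:V}, we get
\begin{align*}
&\frac12\|x\|_{Q_k}^2+\frac12\|u\|_{R_k}^2+\E[V_{k+1}^\rho(A_kx+B_ku+w_k)]\\
&\quad=\frac12\|x\|_{\Phi_k(\Pi_{k+1})}^2+\frac\varepsilon2\|u+E_kx\|_{\Gamma_k^{-1}}^2+\frac12\Tr[\Pi_{k+1}\Sigma_{w_k}]+V_{k+1}^\rho(0)\\
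&\quad=V_k^\rho(x)-\varepsilon\log\frac{d\pi_k^\rho(\cdot|x)}{d\rho_k}(u).
\end{align*}
Integrate with respect to $\pi_k(\cdot|x)$ and add $\varepsilon\KL[\pi_k(\cdot|x)\|\rho_k]$. If $\ell_k$ denotes the expression in braces in \eqref{eq:J}, the result is
\[
\E[\ell_k+V_{k+1}^\rho(x_{k+1})\mid x_k=x]=V_k^\rho(x)+\varepsilon\KL[\pi_k(\cdot|x)\|\pi_k^\rho(\cdot|x)],
\]
where both sides are $+\infty$ if $\pi_k(\cdot|x)\not\ll\rho_k$. Since $J_T=\E[V_T^\rho(x_T)]$ and $J_k=\E[\ell_k]+J_{k+1}$, backward induction gives \eqref{eq:verification}. The induction only adds nonnegative terms, so it needs no integrability assumption on $\pi$. \qed

\section{Proof of Proposition \ref{prop:existence}}\label{app:existence}

The recursion \eqref{eq:HGE}--\eqref{eq:riccati} involves only sums, products, and inverses of positive definite matrices. Thus $\check J$ is continuous on the closed set of tuples $\Sigma_{\rho_0},\ldots,\Sigma_{\rho_{T-1}}\succeq0$. Every term of \eqref{eq:reduced} is nonnegative. Since $|I+X|\ge1+\Tr[X]$ for $X\succeq0$ and $\Gamma_k^{-1}\succeq R_k/\varepsilon$, we have, for each $k$,
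\[
\check J(\rho)\ge\frac\varepsilon2\log\big|I+\Gamma_k^{-1/2}\Sigma_{\rho_k}\Gamma_k^{-1/2}\big|\ge\frac\varepsilon2\log\left(1+\frac{\Tr[R_k\Sigma_{\rho_k}]}{\varepsilon}\right).
\]
As $R_k\succ0$, the sublevel sets of $\check J$ are compact, and the minimum is attained. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\tilde\rho$ be $\rho$ with $\rho_k$ replaced by $\N(0,\tilde\Sigma_k)$. Let $\tilde\pi$ follow $\pi^\rho$ before time $k$ and $\pi^{\tilde\rho}$ from time $k$ on. The pairs $(\pi^\rho,\rho)$ and $(\tilde\pi,\tilde\rho)$ incur the same finite cost before time $k$, and both give $x_k\sim\N(0,\Sigma_{x_k})$. By \eqref{eq:verification},
\begin{equation}\label{eq:splice}
\check J(\rho)-\inf\check J\ \ge\ J(\pi^\rho,\rho)-J(\tilde\pi,\tilde\rho)=\E\big[V_k^\rho(x_k)-V_k^{\tilde\rho}(x_k)\big].
\end{equation}
The two priors agree after time $k$, so they share $V_{k+1}$, $\Pi_{k+1}$, $\Gamma_k$, and $E_k$. By \eqref{eq:riccati} and \eqref{eq:V}, the only part of $V_k^\rho(x)$ that changes is $\frac\varepsilon2\big\{\|E_kx\|_{L_k}^2+\log\frac{|\Gamma_k+\Sigma_{\rho_k}|}{|\Gamma_k|}\big\}$. The right-hand side of \eqref{eq:splice} therefore equals $\frac\varepsilon2\{f(Z)-f(W)\}$, where
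\[
f(X):=\log|X|+\Tr[X^{-1}\Xi_k],\qquad Z:=I+\Gamma_k^{-1/2}\Sigma_{\rho_k}\Gamma_k^{-1/2},\qquad W:=I+(\Xi_k-I)_+.
\]

Put $N:=(I-\Xi_k)_+$. In an eigenbasis of $\Xi_k$, one reads off $\Xi_k=W-N$ and $W^{-1}N=N$. Hence
\begin{equation}\label{eq:identity}
f(Z)-f(W)=\left\{\log\frac{|Z|}{|W|}+\Tr[Z^{-1}W]-m\right\}+\Tr[(I-Z^{-1})N].
\end{equation}
The last trace is nonnegative because $Z\succeq I$ and $N\succeq0$. The expression in braces is $2\KL[\N(0,W)\|\N(0,Z)]$. After the change of variables by $\Gamma_k^{1/2}$, this is twice the divergence in \eqref{eq:gap}, which proves \eqref{eq:gap}. If $\rho$ is optimal, that divergence vanishes, and so $\Sigma_{\rho_k}=\tilde\Sigma_k$. \qed

\section{Proof of Theorem \ref{thm:stochastic}}\label{app:stochastic}

We bound $E_k$ as in \cite[Appendix I]{ek}. For $0\ne v\in\mathbb{R}^m$, put $z:=H_k^{-1}v$. Lemma \ref{lem:bounds} and the Cauchy--Schwarz inequality give $\|z\|\ge\|v\|/\lambda_{\max}(\hat H_k)$ and
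\[
\lambda_{\min}(B_k^\top\check\Pi_{k+1}B_k)\|z\|^2\le z^\top B_k^\top\Pi_{k+1}B_kz\le\sigma_{\max}(B_k)\|z\|\,\|\Pi_{k+1}B_kz\|.
\]
Thus $\|E_k^\top v\|=\|A_k^\top\Pi_{k+1}B_kz\|\ge\underline e_k\|v\|$, that is, $E_kE_k^\top\succeq\underline e_k^2I$. We also have $\Sigma_{x_k}\succeq\Sigma_{w_{k-1}}$ and $\Gamma_k\preceq\varepsilon\check H_k^{-1}$. Since $X_+\succeq X$ for symmetric $X$, formula \eqref{eq:main} yields
$\Sigma_{\rho_k}\succeq E_k\Sigma_{x_k}E_k^\top-\Gamma_k\succeq\check M_k$. \qed

\section{Proof of Theorem \ref{thm:deterministic}}\label{app:deterministic}

We use forward induction, as in \cite[Appendix J]{ek}. Let $\rho$ be optimal and suppose that $\Sigma_{\rho_l}=0$ for all $l<k$, which is vacuous for $k=0$. By \eqref{eq:policy}, the inputs before time $k$ vanish, so $\Sigma_{x_k}=\Sigma_{x_k}^{\mathrm{zero}}$. Lemma \ref{lem:bounds} and \eqref{eq:HGE} give $\sigma_{\max}(E_k)\le\bar e_k$ and $\Gamma_k\succeq\varepsilon\hat H_k^{-1}$. Hence $E_k\Sigma_{x_k}E_k^\top-\Gamma_k\preceq\hat M_k\preceq0$. This means $\Xi_k\preceq I$, and \eqref{eq:main} gives $\Sigma_{\rho_k}=0$. Thus only the zero prior can be optimal, and it is optimal by Proposition \ref{prop:existence}. \qed

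\begin{thebibliography}{99}

\bibitem{aao}
B.~M. Anderson, T.~W. Anderson, and I.~Olkin.
Maximum likelihood estimators and likelihood ratio criteria in multivariate components of variance.
\textit{The Annals of Statistics}, 14(2):405--417, 1986.

\bibitem{blahut}
R.~E. Blahut.
Computation of channel capacity and rate-distortion functions.
\textit{IEEE Transactions on Information Theory}, 18(4):460--473, 1972.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas.
\textit{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{ek-first}
S.~Enami and K.~Kashima.
Mutual information optimal control of discrete-time linear systems.
arXiv:2507.04712, 2025.

\bibitem{ek}
S.~Enami and K.~Kashima.
On policy stochasticity in mutual information optimal control of linear systems.
arXiv:2507.21543, 2025. Numbering refers to the version whose Section 4.2 is titled ``Characterization''.

\bibitem{fox}
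R.~Fox and N.~Tishby.
Minimum-information LQG control, Part I: Memoryless controllers.
arXiv:1606.01946, 2016.

\bibitem{howard}
R.~A. Howard.
\textit{Dynamic Programming and Markov Processes}. MIT Press, 1960.

\bibitem{leibfried}
F.~Leibfried and J.~Grau-Moya.
Mutual-information regularization in Markov decision processes and actor-critic learning.
arXiv:1909.05950, 2019.

\bibitem{levine}
S.~Levine.
Reinforcement learning and control as probabilistic inference: Tutorial and review.
arXiv:1805.00909, 2018.

\bibitem{srm}
E.~Shafieepoorfard, M.~Raginsky, and S.~P. Meyn.
Rationally inattentive control of Markov processes.
arXiv:1502.03762, 2015.

\bibitem{tss}
T.~Tanaka, H.~Sandberg, and M.~Skoglund.
Transfer-entropy-regularized Markov decision processes.
arXiv:1708.09096, 2017.

\bibitem{yang}
Y.~Yang, S.~Eckstein, M.~Nutz, and S.~Mandt.
Estimating the rate-distortion function by Wasserstein gradient descent.
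arXiv:2310.18908, 2023.

\end{thebibliography}

\end{document}
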